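# Tight Pass Complexity of Bilevel Data Reweighting on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel data reweighting chooses weights for $n$ training losses so that the trained model has a small validation loss. Mirror descent and other hypergradient methods read the whole training set in every outer iteration, and their guarantees need order $\epsilon^{-2}$ such passes to reach an $\epsilon$-stationary point. We study how many passes are necessary when the weights lie in the probability simplex, the validation loss is smooth and Lipschitz, and the ridge-regularized training losses are convex with bounded derivatives up to order three. With $\kappa$ denoting the condition number, we give a randomized method that uses

$$O\big(n(\kappa/\epsilon)^{3/2}\big)+\tilde O\big(n\kappa^7\epsilon^{-1}+\kappa^9\epsilon^{-3}\big)$$

sample gradients and Hessian-vector products for unit initial gap. It allows any convex nonsmooth regularizer. We also prove that every randomized algorithm needs $\Omega(n(\kappa/\epsilon)^{3/2})$ calls when $\epsilon\le c/\kappa$ and $n\ge C\kappa^4\epsilon^{-3/2}$. This holds in dimension $n+1$, even if the validation loss is a known linear function and each call returns all derivatives of a training loss. Thus, for small $\epsilon$ and large $n$, the optimal number of passes is $\Theta((\kappa/\epsilon)^{3/2})$, and no choice of Bregman distance or variance reduction improves it.

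## 1 Introduction

Learning the weights of training data is a basic use of bilevel optimization. It appears in data hyper-cleaning [2, 3], data mixing [4] and optimization over Pareto sets [5]. We consider the problem

$$
\begin{aligned}
\min_{w\in\mathcal W}\ \ &\Phi(w)=F(w)+h(w),\qquad F(w)=f(y^*(w)), &&\text{(Outer)}\\
\text{s.t.}\ \ &y^*(w)=\arg\min_{y\in\mathbb R^d}\ g(w,y),\qquad g(w,y)=\sum_{i=1}^n w_i\ell_i(y)+\frac\mu2\|y\|^2. &&\text{(Inner)}
\end{aligned}\tag{1}
$$

Here $\mathcal W$ is the probability simplex in $\mathbb R^n$, the $\ell_i$ are convex training losses, $f$ is a validation loss, and $h$ is convex and possibly nonsmooth. The function $F$ is nonconvex in general.

Huang, Li, Gao and Huang [1] proposed to speed up bilevel optimization by fitting a Bregman distance to the outer variable and adding variance reduction. They tested their methods on hyper-cleaning. Reweighting, however, has a cost that general complexity bounds do not display. The $i$-th coordinate of $\nabla F$ depends on $\nabla\ell_i$, so one hypergradient takes a full pass over the data, however cheaply the inner problem is solved. This raises the question of how many passes are needed when any geometry and any estimator may be used.

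We answer this question at high accuracy and large $n$. Table 1 compares the results.

**Table 1.** Cost of reaching accuracy $\epsilon$ in Problem (1) with unit initial gap. All measures are unsquared and are defined in Section 3.3. One pass is $n$ oracle calls.

| Method | Measure | Cost | Nonsmooth $h$ |
|---|---|---|---|
| BiO-BreD [1] | generalized gradient | $O(\epsilon^{-2})$ hypergradients, other parameters fixed | ✓ |
| Frank–Wolfe [6] applied to $F$ | gap | $O(\kappa^3\epsilon^{-2})$ hypergradients | |
| PMM [5] | slope | $O(\epsilon^{-2})$ hypergradients, other parameters fixed | |
| **Algorithm 1** | slope | $O(\kappa^{3/2}\epsilon^{-3/2})$ passes, plus the lower-order terms of Theorem 1 | ✓ |
| **Lower bound** | gap or slope | $\Omega(\kappa^{3/2}\epsilon^{-3/2})$ passes, in the range of Theorem 2 | holds for $h=0$ |

Our contributions are as follows.

1. We give a method whose leading cost is $O((\kappa/\epsilon)^{3/2})$ passes (Theorem 1). It needs no Lipschitz Hessian of $f$ or $F$. Its output is approximately stationary for all differentiable $\ell_1$-strongly convex mirror functions at once.
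2. We prove a lower bound of the same order for all randomized algorithms (Theorem 2). The hard instance is a smooth binary counter, which makes an algorithm reallocate its unit of weight many times.
3. The bounds match in $n$, $\kappa$ and $\epsilon$, without logarithmic factors, in the range stated in Corollary 1.

We count oracle calls. We do not claim to optimize arithmetic or memory.

## 2 Related Works

### 2.1 Bilevel Optimization and Data Reweighting

Nonasymptotic rates for nonconvex-strongly-convex bilevel problems go back to [7, 8], and [1] added Bregman steps and nonsmooth regularizers. For general deterministic problems, [9] gives an $\tilde O(\kappa^{7/2}\epsilon^{-2})$ upper bound and an $\Omega(\kappa^{5/2}\epsilon^{-2})$ lower bound.

For finite sums, variance reduction gives a square-root dependence on $n$ [11], and [12] obtains $\tilde O(n+\sqrt n\,\kappa^{7/2}\epsilon^{-2})$. These results treat the smoothness of each component as a constant. In (1) the components are $nw_i\ell_i(y)$, whose smoothness grows with $n$. Theorem 2 shows that the square-root dependence is unattainable here.

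Roy, So and Ma [5] study essentially Problem (1) with $h=0$. They use the same stationarity measure as we do and prove an $O(\epsilon^{-2})$ iteration bound. The papers [3, 4] study the dynamics of reweighting and the number of inner steps. We know of no earlier bound of $o(\epsilon^{-2})$ passes for this class.

### 2.2 Local Models and Lower Bounds

Our method combines several known tools. The joint update of the inner and adjoint variables follows [10], and its estimator is SVRG [16]. Paying one pass per small ball, and using linear models and sketches inside the ball, was developed for minimizing a maximum of convex losses in [14, 15]. Randomly shifted rounding, which lets us reuse a sketch, is an idea of Saks and Zhou [17].

Our lower bound follows the chain method [18]. Hiding successive links in random components appears in [14], and amplifying a chain through the inner solution appears in [9]. A standard chain accumulates more mass than the simplex holds, so we use a recursive construction. Recursive constructions have also been used for stationarity lower bounds in fixed dimension [19, 20]. We do not use their results.

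## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

### 3.2 Assumptions and Oracle

**Assumption 1.** Each $\ell_i$ is convex, with $\|\nabla\ell_i\|\le1$, $\|\nabla^2\ell_i\|\le1$ and $1$-Lipschitz Hessian. Moreover, $\mu=1/\kappa$ with $\kappa\ge1$.

**Assumption 2.** $f=\frac1{n'}\sum_{j=1}^{n'}f_j$ with $n'\le n$. Each $f_j$ satisfies $\|\nabla f_j\|\le1$ and has $1$-Lipschitz gradient.

**Assumption 3.** The function $h:\mathcal W\to\mathbb R\cup\{+\infty\}$ is known, closed and convex. The initial point $w^0$ has $h(w^0)<\infty$ and $\Phi(w^0)-\inf\Phi\le\Delta$.

If the bounds in Assumptions 1 and 2 equal $L$ instead of $1$, divide $f$, $g$ and $h$ by $L$, which gives $\kappa=L/\mu$. Linear classification with cross-entropy loss and bounded features is covered in this way. Further convex constraints on $w$ can be placed in $h$.

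An *oracle call* returns either $(\nabla\ell_i(y),\nabla^2\ell_i(y)v)$ for chosen $i,y,v$, or $\nabla f_j(y)$ for chosen $j,y$.

Define the adjoint variable and the inner state by

$$v^*(w)=\nabla^2_{yy}g(w,y^*(w))^{-1}\nabla f(y^*(w)),\qquad u^*(w)=(y^*(w),v^*(w)).$$

Let $\mathcal U=\{(y,v):\|v\|\le\kappa\}$, and let $\Pi$ be the Euclidean projection onto $\mathcal U$. For $u=(y,v)$ put

$$|u|=4\kappa^2\|y\|+\|v\|,\qquad p_i(u)=\langle\nabla\ell_i(y),v\rangle .$$

We call $p_i$ the *score* of sample $i$. Finally, let

$$R_{ij}(u)=\big(\mu y+\nabla\ell_i(y),\ \mu v+\nabla^2\ell_i(y)v-\nabla f_j(y)\big),\qquad R(w,u)=\frac1{n'}\sum_{i,j}w_iR_{ij}(u).$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for $w,w'\in\mathcal W$ and $u,u'\in\mathcal U$.*

- (a) $\nabla F(w)=-p(u^*(w))$, $\|y^*(w)\|\le\kappa$ *and* $\|v^*(w)\|\le\kappa$.
- (b) $|u^*(w)-u^*(w')|\le7\kappa^3\|w-w'\|_1$.
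- (c) $\|p(u)-p(u')\|_\infty\le|u-u'|$ *and* $|R_{ij}(u)-R_{ij}(u')|\le3|u-u'|$.
- (d) $|\Pi(u-\tfrac12R(w,u))-u^*(w)|\le(1-\tfrac1{4\kappa})\,|u-u^*(w)|$.

### 3.3 Stationarity

We call $w$ *$\epsilon$-stationary* if its slope of descent is at most $\epsilon$, that is,

$$\langle\nabla F(w),w-w'\rangle+h(w)-h(w')\le\epsilon\|w-w'\|_1\quad\text{for all }w'\in\mathcal W.\tag{2}$$

The *gap* $\operatorname{Gap}(w)$ is the supremum of the left side over $w'$. The measure used in [1, 13] is the *generalized gradient*

$$\mathcal G=\frac{w-w^+}{\lambda},\qquad w^+=\arg\min_{w'\in\mathcal W}\Big\{\langle\nabla F(w),w'\rangle+h(w')+\tfrac1\lambda D_\psi(w',w)\Big\},$$

where $D_\psi$ is the Bregman distance of a mirror function $\psi$. Multiplying $\psi$ and $\lambda$ by the same factor rescales $\mathcal G$ without changing $w^+$. We therefore state our results for (2), which controls both other measures.

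**Lemma 2.** *If $w$ is $\epsilon$-stationary, then $\operatorname{Gap}(w)\le2\epsilon$. Moreover, $\|\mathcal G\|_1\le\epsilon/\rho$ for every $\lambda>0$ and every differentiable $\psi$ that is $\rho$-strongly convex in $\|\cdot\|_1$.*

## 4 Bilevel Reweighting via Score Models

The inner state $u^*(w)$ can be tracked cheaply by sampling $i\sim w$. The expensive task is to find samples with high scores, since their current weights may be zero. We do this with a model of all $n$ scores.

After one pass at an anchor $\bar u=(\bar y,\bar v)$, Taylor's formula gives

$$p_i(u)=\langle\nabla\ell_i(\bar y),v\rangle+\langle\nabla^2\ell_i(\bar y)\bar v,\,y-\bar y\rangle+m_i(u)+\mathrm{rem}_i,\tag{3}$$

where

$$m_i(u)=\langle\nabla^2\ell_i(\bar y)(y-\bar y),\,v-\bar v\rangle,\qquad|\mathrm{rem}_i|\le\tfrac\kappa2\|y-\bar y\|^2 .$$

The first two terms need no further calls. The other two are of second order in $u-\bar u$, so one pass serves a ball of radius proportional to $\sqrt\epsilon$.

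Dropping the mixed term $m_i$ would lose a factor $\sqrt\kappa$, because $v^*$ can move $\kappa^2$ times faster than $y^*$. We estimate it from a Gaussian sketch of the Hessians at an older point $y^\circ$:

$$\hat m_i(u)=\frac1k\sum_{l=1}^k\langle\nabla^2\ell_i(y^\circ)\xi_l,\,v-\bar v\rangle\,\langle\xi_l,\,y-\bar y\rangle .$$

The same sketch is used many times, so the iterates must not adapt to its errors. We round each estimate to a randomly shifted grid, and compute the exact value whenever the rounding is ambiguous. With high probability, the resulting trajectory equals one that does not depend on the sketch.

Set

$$\sigma=\frac{\epsilon}{256\kappa},\qquad\gamma=\frac{\sigma}{7\kappa^3},\qquad D=\frac{\kappa^{3/2}\sqrt\epsilon}{4},\qquad T=\Big\lfloor\frac{4\Delta}{\gamma\epsilon}\Big\rfloor+1,$$

$$q=\Big\lfloor\frac{D}{2\kappa\sigma}\Big\rfloor,\qquad b=\Big\lceil\frac{36D^2}{\sigma^2}\log(60T)\Big\rceil,\qquad k=\big\lceil128\kappa^4\log(120nT)\big\rceil .$$

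A *round* consists of $q$ iterations, an *epoch* of $\lfloor\kappa\rfloor$ rounds, and an *era* of $\lceil1/D\rceil$ epochs.

**Algorithm 1 (Reweighting via score models).**

Starting from $u=0$, repeat $u\leftarrow\Pi(u-\frac12R(w^0,u))$ for $\lceil4\kappa\log(160\kappa^3/\epsilon)\rceil$ steps, and call the result $u_0$. Then, for $t=0,\dots,T-1$:

1. If an era begins, set $y^\circ=y_t$, draw $\xi_1,\dots,\xi_k\sim N(0,I)$ independently, and store all $\nabla^2\ell_i(y^\circ)\xi_l$.
2. If an epoch begins, set $\bar u=u_t$, and store $\nabla f(\bar y)$ and all $\nabla\ell_i(\bar y)$ and $\nabla^2\ell_i(\bar y)\bar v$.
3. If a round begins, set $\tilde u=u_t$ and draw a uniformly shifted grid of spacing $\epsilon/32$. For each $i$, compute $\hat m_i(\tilde u)$. If it is within $\epsilon/(128\kappa)$ of a grid point, replace it by $m_i(\tilde u)$, using one call. Round the result down to the grid to get $m_i^\flat$.
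4. Form the model scores
$$\hat p_i=\langle\nabla\ell_i(\bar y),v_t\rangle+\langle\nabla^2\ell_i(\bar y)\bar v,\,y_t-\bar y\rangle+m_i^\flat .$$
5. With a fixed rule for ties, compute
$$\hat w\in\arg\min_{w\in\mathcal W}\big\{-\langle\hat p,w\rangle+h(w)+\tfrac\epsilon2\|w-w^t\|_1\big\}.$$
If $\|\hat w-w^t\|_1\le\gamma$, **return** $\hat w$. Otherwise set $w^{t+1}=w^t+\gamma(\hat w-w^t)/\|\hat w-w^t\|_1$.
6. Draw $b$ independent pairs $(i,j)$, with $i\sim w^t$ and $j$ uniform, and set
$$r_t=R(w^t,\bar u)+\frac1b\sum_{(i,j)}\big[R_{ij}(u_t)-R_{ij}(\bar u)\big],\qquad u_{t+1}=\Pi(u_t-\tfrac12r_t).$$

The vector $R(w^t,\bar u)$ is computed from the data stored in Step 2.

## 5 Complexity Analysis

All proofs are in the appendices. Put $\iota=\log(2n\kappa(1+\Delta)/\epsilon)$.

### 5.1 Upper Bound

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\epsilon\le\min(1,\Delta)$. With probability at least $0.9$, Algorithm 1 returns an $\epsilon$-stationary point after*

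$$O\Big(n\kappa^{3/2}\Delta\epsilon^{-3/2}+n\kappa^7\Delta\epsilon^{-1}\iota+\kappa^9\Delta\epsilon^{-3}\iota\Big)\tag{4}$$

*oracle calls.*

**Remark 1.** The middle term pays for the sketches. One may omit them and compute every $m_i(\tilde u)$ exactly, which is the ideal run analyzed in Appendix A. If a call returns the matrix $\nabla^2\ell_i(y)$, this needs no extra calls, and the middle term disappears. With Hessian-vector products alone, it removes the middle term and multiplies the first by $\kappa$.

### 5.2 Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge1$, $0<\epsilon\le c/\kappa$ and $n\ge C\kappa^4\epsilon^{-3/2}$. Consider any randomized algorithm that makes at most*

$$c\,n(\kappa/\epsilon)^{3/2}$$

*calls, where a call returns the value and all derivatives of a chosen $\ell_i$ at a chosen point. There is an instance satisfying Assumptions 1–3, with $d=n+1$, $h=0$, $\Delta=1$ and a fixed linear $f$, on which the output $w$ has $\operatorname{Gap}(w)>2\epsilon$ with probability at least $1/2$. Such an output is not $\epsilon$-stationary.*

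**Remark 2.** The theorem places no restriction on the form of the iterates. It covers the three methods of [1] with any sequence of mirror functions, as well as importance sampling and Newton-type methods.

### 5.3 The Optimal Rate

Comparing the three terms of (4) gives the main conclusion.

**Corollary 1.** *Let $\Delta=1$, $n\ge C\kappa^{15/2}\epsilon^{-3/2}\iota$ and $\epsilon\le c\kappa^{-11}\iota^{-2}$. Over all instances satisfying Assumptions 1–3, in any dimension, the number of calls needed to find an $\epsilon$-stationary point with probability $2/3$ is*

$$\Theta\big(n(\kappa/\epsilon)^{3/2}\big).$$

*The same holds for the criterion $\operatorname{Gap}(w)\le2\epsilon$. If calls return sample Hessians, or if $\kappa=O(1)$, the condition on $\epsilon$ can be weakened to $\epsilon\le c/\kappa$.*

## 6 Conclusions

At high accuracy and large $n$, bilevel reweighting on the simplex takes $\Theta((\kappa/\epsilon)^{3/2})$ passes. The gain over hypergradient methods comes from modeling each sample's score as a function of the inner state, and no mirror function gives a further gain in the worst case.

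We have not optimized the lower-order terms in (4). The lower bound concerns the full simplex, and makes no claim for smaller feasible sets such as the individually capped weights in the experiments of [1].

## Appendix A. Detailed Analysis of the Upper Bound

We use two concentration inequalities. First, if $X_1,\dots,X_b$ are i.i.d. in a Hilbert space and $\|X_1\|\le B$, then [21, Theorem 3.5]

$$\Pr\Big(\Big\|\frac1b\sum_lX_l-\mathbb EX_1\Big\|>s\Big)\le2e^{-bs^2/(8B^2)}.\tag{5}$$

Second, for fixed vectors $x,x'$, independent standard Gaussian vectors $\xi_l$, and $0<s<1$,

$$\Pr\Big(\Big|\frac1k\sum_l\langle\xi_l,x\rangle\langle\xi_l,x'\rangle-\langle x,x'\rangle\Big|>s\|x\|\|x'\|\Big)\le4e^{-ks^2/8}.\tag{6}$$

This follows by polarization from $\Pr(|\chi_k^2/k-1|>s)\le2e^{-ks^2/8}$ [22, Chapter 2].

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $H=\nabla^2_{yy}g$, so that $\mu I\preceq H\preceq2I$. The inner solution satisfies $\mu y^*+\sum_iw_i\nabla\ell_i(y^*)=0$. This gives $\|y^*\|\le\kappa$ and, on differentiating, $\partial y^*/\partial w_i=-H^{-1}\nabla\ell_i(y^*)$. Part (a) follows.

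For (b), put $s=\|w-w'\|_1$. Strong convexity gives $\|y^*(w)-y^*(w')\|\le\kappa s$. The Hessians at the two solutions therefore differ by at most $s+\kappa s\le2\kappa s$. Hence

$$\|v^*(w)-v^*(w')\|\le\kappa(\kappa s+2\kappa s\cdot\kappa)\le3\kappa^3s .$$

For (c), let $d_y=\|y-y'\|$ and $d_v=\|v-v'\|$. A score changes by at most $\kappa d_y+d_v$. The two components of $R_{ij}$ change by at most $2d_y$ and $2d_v+(\kappa+1)d_y$.

For (d), let $d_y,d_v$ be the distances to $y^*(w),v^*(w)$. After the step they are at most

$$\big(1-\tfrac1{2\kappa}\big)d_y\qquad\text{and}\qquad\big(1-\tfrac1{2\kappa}\big)d_v+\tfrac{\kappa+1}2d_y .$$

The claim follows from $4\kappa^2(1-\frac1{2\kappa})+\kappa=4\kappa^2(1-\frac1{4\kappa})$. ∎

*Proof of Lemma 2.* The simplex has $\ell_1$-diameter at most $2$, which gives the first claim. The optimality condition for $w^+$ and inequality (2) give

$$\lambda\rho\|\mathcal G\|_1^2\le\langle\nabla F(w),w-w^+\rangle+h(w)-h(w^+)\le\epsilon\lambda\|\mathcal G\|_1 .\qquad∎$$

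### A.2 The Ideal Run

The *ideal run* uses the same random choices as Algorithm 1, but always rounds the exact value $m_i(\tilde u)$ in Step 3. It is independent of the vectors $\xi_l$.

**Lemma 3.** *With probability at least $29/30$, every iteration of the ideal run satisfies*

$$|u_t-u^*(w^t)|\le8\kappa\sigma=\frac\epsilon{32},\qquad|u_t-\tilde u|\le\frac D\kappa,\qquad|u_t-\bar u|\le D,\qquad\|\bar y-y^\circ\|\le\frac1{4\kappa^2}.\tag{7}$$

*Proof.* The first bound holds at $t=0$ by Lemma 1(d), since $|u^*(w^0)|\le5\kappa^3$. Suppose it holds up to time $t$. Each outer step moves $u^*$ by at most $7\kappa^3\gamma=\sigma$, so

$$|u_{s'}-u_s|\le(s'-s)\sigma+16\kappa\sigma\qquad(s\le s'\le t).$$

Since $D/(2\kappa\sigma)=32\kappa^{3/2}\epsilon^{-1/2}\ge16\kappa$, both $q\sigma$ and $16\kappa\sigma$ are at most $D/(2\kappa)$. The displacement is therefore at most $D/\kappa$ over a round and at most $D$ over an epoch. Fewer than $1/D$ epochs separate the starts of the current era and the current epoch, so $4\kappa^2\|\bar y-y^\circ\|\le1$. This proves the other three bounds at time $t$.

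Given the past, $r_t$ has mean $R(w^t,u_t)$, and each sampled difference has $|\cdot|$-norm at most $3D$. The Hilbert norm $(16\kappa^4\|y\|^2+\|v\|^2)^{1/2}$ lies between $|u|/\sqrt2$ and $|u|$. By (5),

$$\Pr\big(|r_t-R(w^t,u_t)|>2\sigma\big)\le2e^{-b\sigma^2/(36D^2)}\le\frac1{30T}.$$

Outside this event, Lemma 1(b,d) gives

$$|u_{t+1}-u^*(w^{t+1})|\le\big(1-\tfrac1{4\kappa}\big)8\kappa\sigma+\sigma+\sigma=8\kappa\sigma .$$

A union bound over $t$ completes the proof. ∎

**Lemma 4.** *If (7) holds throughout, the ideal run returns an $\epsilon$-stationary point within $T$ iterations.*

*Proof.* The model scores differ from $p(u^*(w^t))$ for four reasons.

- The tracking error contributes at most $\epsilon/32$, by Lemma 1(c).
- The remainder in (3) is at most $\frac\kappa2(D/(4\kappa^2))^2=\epsilon/512$.
- The mixed term is evaluated at $\tilde u$ instead of $u_t$. This contributes at most
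$$\|y_t-\tilde y\|\|v_t-\bar v\|+\|\tilde y-\bar y\|\|v_t-\tilde v\|\le\frac{D^2}{2\kappa^3}=\frac\epsilon{32}.$$
- Rounding contributes at most $\epsilon/32$.

Hence $\|\hat p+\nabla F(w^t)\|_\infty\le\epsilon/8$.

Suppose that iteration $t$ does not return. Comparing $\hat w$ with $w^t$ in Step 5 and using convexity of $h$, we get

$$-\langle\hat p,w^{t+1}-w^t\rangle+h(w^{t+1})-h(w^t)\le-\epsilon\gamma/2 .$$

By Lemma 1, $\nabla F$ is $7\kappa^3$-Lipschitz from $\ell_1$ to $\ell_\infty$. Therefore

$$\Phi(w^{t+1})-\Phi(w^t)\le-\frac{\epsilon\gamma}2+\frac{\epsilon\gamma}8+\frac{\sigma\gamma}2\le-\frac{\epsilon\gamma}4 .$$

Since $T\epsilon\gamma/4>\Delta$, some iteration returns.

At that iteration, optimality of $\hat w$ and the triangle inequality give

$$\langle\hat p,w'-\hat w\rangle+h(\hat w)-h(w')\le\tfrac\epsilon2\|w'-\hat w\|_1\qquad(w'\in\mathcal W).$$

Also, $\|\hat p+\nabla F(\hat w)\|_\infty\le\epsilon/8+\sigma\le\epsilon/2$. Together these imply (2) at $\hat w$. ∎

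### A.3 Proof of Theorem 1

**Correctness.** Evaluate the estimates $\hat m_i(\tilde u)$ along the ideal run. Conditionally on that run, apply (6) with

$$x=\nabla^2\ell_i(y^\circ)(\tilde v-\bar v),\qquad x'=\tilde y-\bar y,\qquad s=1/(4\kappa^2).$$

There are at most $nT$ estimates, so all of them have this accuracy with probability at least $29/30$. If (7) also holds, the Lipschitz continuity of the Hessians gives

$$|\hat m_i(\tilde u)-m_i(\tilde u)|\le\Big(\frac1{4\kappa^2}+\|\bar y-y^\circ\|\Big)\|\tilde y-\bar y\|\|\tilde v-\bar v\|\le\frac{D^2}{8\kappa^4}=\frac\epsilon{128\kappa}.$$

Whenever Step 3 keeps an estimate, the estimate and the exact value thus round to the same grid point. By induction on $t$, Algorithm 1 coincides with the ideal run, and Lemma 4 applies.

**Cost.** We have $T=O(\kappa^4\Delta\epsilon^{-2})$ and $T\sigma=O(\kappa^3\Delta/\epsilon)$. A full epoch has at least $D/(8\sigma)$ iterations, so the number of epochs is at most

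$$M=1+8T\sigma/D=O(\kappa^{3/2}\Delta\epsilon^{-3/2}).$$

- The initialization and Step 2 cost $O(n\kappa^{3/2}\Delta\epsilon^{-3/2})$. For the initialization we use $\log(160\kappa^3/\epsilon)=O(\sqrt{\kappa/\epsilon})$ and $\Delta\ge\epsilon$.
- There are at most $1+8T\sigma$ eras, so Step 1 costs $O(n\kappa^7\Delta\epsilon^{-1}\iota)$.
- Along the ideal run, each estimate is independent of the fresh grid shift. It triggers an exact evaluation with probability $1/(2\kappa)$. There are at most $\kappa M$ rounds, so the expected number of triggers is at most $nM/2$. With probability at least $29/30$, there are at most $15nM$.
- Step 6 costs $O(bT)=O(\kappa^9\Delta\epsilon^{-3}\iota)$.

The three failure probabilities sum to at most $0.1$. ∎

## Appendix B. Detailed Analysis of the Lower Bound

The auxiliary notation here is independent of Appendix A. We build a function $V$, realize it as a reweighting problem, and show that its hidden structure is slow to discover.

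### B.1 A Smooth Binary Counter

Fix a $C^\infty$ function $\Psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\Psi'>0$ on $(1,2)$. Put

$$\alpha(s)=\Psi(5s),\qquad\beta(s)=\Psi(5s-2),\qquad\Theta(s)=\int_0^s\big(1-\Psi(|s'|-1)\big)\,ds',\qquad\theta(s)=\frac{\Theta(s)}s,$$

with $\theta(0)=1$. The function $\Theta$ is nondecreasing, equals $s$ on $[-2,2]$, has zero derivative for $|s|\ge3$, and is bounded by $3$. Also, $|\theta^{(k)}(s)|\le C/(1+|s|)$ for $0\le k\le3$.

Take the complete binary search tree on the *nodes* $1,\dots,N$, where $N=2^J-1$. Its levels are numbered from $0$ at the bottom to $J-1$ at the root. Below the bottom level attach *slots* $[0],\dots,[N]$ from left to right. The path to slot $[e]$ turns right at node $e$ if $e\ge1$, and turns left at node $e+1$ if $e<N$.

Fix $r>0$ and put $\rho_j=2^{j/3}r$, where $\rho_J\le1$. A node $t$ on level $j$ has scale $r_t=\rho_j$. It also has a *key* $K_t\subset\{1,\dots,n\}$ of six indices, and the keys are disjoint. For $y\in\mathbb R^n$ define

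$$s_t(y)=\prod_{i\in K_t}\Psi(y_i/r_t),\qquad\Lambda_t(y)=r^2r_t\sum_{i\in K_t}\Theta(y_i/r_t).$$

The signal $s_t$ indicates whether key $t$ has been loaded with mass, and $\Lambda_t$ rewards loading it. Set

$$c_t=18r^2r_t,\qquad U_t=c_t+2\sum_{t'\text{ in the left subtree of }t}c_{t'},\qquad\Lambda_{N+1}=c_{N+1}=0 .$$

Define functions on the tree by $V_{[e]}=\Lambda_{e+1}$ and

$$V_t=(1-\alpha(s_t))\,V_{\mathrm{left}(t)}+\beta(s_t)\,V_{\mathrm{right}(t)}+U_t\,\alpha(s_t)+c_ts_t .\tag{8}$$

Let $V$ be the function at the root. Loading key $t$ replaces its whole left subtree by the constant $U_t$. The mass used there can then be reused in the right subtree.

For $y\ge0$ we have $0\le\Lambda_t\le c_t$. Induction in (8) shows that the function of a subtree with nodes $t_1,\dots,t_2$ lies between $0$ and $2\sum_{t=t_1}^{t_2}c_t+c_{t_2+1}$. In particular,

$$0\le V_{\mathrm{left}(t)}\le U_t,\qquad V_{\mathrm{right}(t)}\ge0\qquad(y\ge0).\tag{9}$$

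For a node $t$ on level $j$, summing over its subtree gives

$$U_t+c_t\le36r^3\sum_{l\le j}2^{j-l}2^{l/3}\le108\,r_t^3 .\tag{10}$$

Call $1-\alpha(s_t)$ and $\beta(s_t)$ the *gates* of the left and right edges at $t$. Let $E_t$ and $E_{[e]}$ be the products of the gates on the paths from the root to $t$ and to $[e]$. Unrolling (8) yields

$$V(y)=P(y)+\sum_iy_i\varphi_i(y),\qquad P=\sum_tE_t\,\big(U_t\alpha(s_t)+c_ts_t\big),\tag{11}$$

where

$$\varphi_i(y)=r^2E_{[t-1]}(y)\,\theta(y_i/r_t)\quad\text{for }i\in K_t,$$

and $\varphi_i=0$ for indices outside all keys.

The *active path* of $y$ starts at the root, turns left at $t$ if $s_t(y)<1/2$, and turns right otherwise. The gate not taken vanishes in a neighborhood of $y$. Near $y$, therefore, $P$ and $V$ depend only on the keys of this path. If the path ends at $[e]$, then $\varphi_i$ vanishes near $y$ unless $e<N$ and $i\in K_{e+1}$.

**Lemma 5 (Smoothness).** *For $0\le k\le3$ and all $y$,*

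$$\|\nabla^kP(y)\|\le C,\qquad\|\nabla^k\varphi_i(y)\|\le\frac{Cr^{2-k}}{1+|y_i|}.$$

*Proof.* A gate on level $j$ takes values in $[0,1]$, and its $k$-th derivative has norm at most $(C/\rho_j)^k$. By the product rule,

$$\|\nabla^kE_{[e]}\|\le\Big(C\sum_j\rho_j^{-1}\Big)^k\le Cr^{-k}.$$

The $k$-th derivative of $\theta(y_i/r_t)$ is at most $Cr^{-k}/(1+|y_i|)$, since $r\le r_t\le1$. This gives the bound on $\varphi_i$.

Near $y$, the sum defining $P$ has one term per level. The term on level $j$ is at most $108\rho_j^3$ by (10), and it involves only keys on levels at least $j$. Thus $P\le C$. Moreover, a partial derivative in coordinates on levels $j_1\le\dots\le j_k$ is bounded by

$$\frac{C\sum_{j\le j_1}\rho_j^3}{\rho_{j_1}\cdots\rho_{j_k}}\le\frac{C\rho_{j_1}^3}{\rho_{j_1}\cdots\rho_{j_k}} .$$

Each level contributes only six coordinates. For $k=1$ the bound is $C\rho_{j_1}^2$, which is summable.

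For $k=2,3$ the bound is at most $C2^{-(j_k-j_1)/3}$. The absolute values of the entries of $\nabla^kP$ with one index fixed therefore sum to at most $C$. The arithmetic-geometric mean inequality gives

$$|\nabla^kP[\xi,\dots,\xi]|\le C\sum_i|\xi_i|^k\le C\|\xi\|^k,$$

and polarization bounds the operator norm. ∎

**Lemma 6 (A direction of ascent).** *There is an absolute constant $c_*>0$ such that, for every $x\ge0$:*

- (a) $\sum_{i:\,\partial_iV(x)\ne0}x_i\le70\rho_J$;
- (b) *if the active path of $x$ does not end at $[N]$, then* $\max_i\partial_iV(x)\ge c_*r^2$.

*Proof.* (a) If $\partial_iV(x)\ne0$, then $i$ belongs to a key $K_t$ on the active path. Also $x_i<3r_t$, because $V$ depends on this coordinate only through $\Psi(x_i/r_t)$ and $\Theta(x_i/r_t)$. The sum is thus at most $18\sum_{j<J}\rho_j\le70\rho_J$.

(b) Follow the active path until it reaches a slot or a node with $1/5<s_t<4/5$. Every gate traversed so far equals $1$, and the opposite gate equals $0$. So for any node $t$ reached and any $i\in K_t$, we have $\partial_iV=\partial_iV_t$ at $x$.

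The function $V_{\mathrm{right}(t)}$ does not depend on $x_i$. The function $V_{\mathrm{left}(t)}$ depends on it only through $\Lambda_t$, with a nonnegative coefficient. By (8) and (9),

$$
\begin{aligned}
\partial_iV&=\partial_is_t\,\big[\alpha'(s_t)(U_t-V_{\mathrm{left}(t)})+\beta'(s_t)V_{\mathrm{right}(t)}+c_t\big]+E_{[t-1]}\,\partial_i\Lambda_t\\
&\ge c_t\,\partial_is_t+E_{[t-1]}\,\partial_i\Lambda_t ,
\end{aligned}
$$

and both terms on the last line are nonnegative.

Suppose the walk stops at a node $t$. Choose $i\in K_t$ with the smallest factor $\Psi(x_i/r_t)$. This factor lies in $[1/5,(4/5)^{1/6}]$, so $\Psi'(x_i/r_t)\ge c$. The product of the other factors is at least $1/5$. Hence $c_t\,\partial_is_t\ge cr^2$.

Otherwise the walk reaches a slot $[e]$ with $e<N$ and $E_{[e]}=1$. It turned left at $t=e+1$, so $s_t\le1/5$. Some $i\in K_t$ therefore has $0\le x_i<2r_t$, and for this index $\partial_i\Lambda_t=r^2$. ∎

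### B.2 Realization as a Reweighting Problem

From now on assume $r\le1/\kappa$. The inner variable is $\omega=(y,z)\in\mathbb R^n\times\mathbb R$. Define the cutoffs

$$\chi(\omega)=1-\Psi(\|\omega\|/\kappa-1),\qquad\tau_s(z)=z\,\big(1-\Psi(|z|/s)\big).$$

Thus $\chi=1$ for $\|\omega\|\le2\kappa$, $\chi=0$ for $\|\omega\|\ge3\kappa$, and $\tau_s(z)=z$ for $|z|\le s$.

Let $\pi(0)=\pi'(0)=0$ and $\pi''(s)=1-\Psi(s-2)$, and put $Q(\omega)=\kappa\,\pi(\|\omega\|/\kappa)$. The function $Q$ is convex, equals $\|\omega\|^2/(2\kappa)$ for $\|\omega\|\le3\kappa$, and satisfies $\|\nabla^kQ\|\le C$ for $k=1,2,3$.

Choose an absolute constant $a\in(0,1]$ such that the first three derivatives of $a(Q(\omega)-y_i)$ have norm at most $1/2$. Put $A=a\kappa/(1+a)$. For a small absolute constant $\delta>0$, define

$$f(\omega)=-z,\qquad\ell_i(\omega)=a\big(Q(\omega)-y_i\big)-\chi(\omega)B_i(\omega),$$

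$$B_i(\omega)=\frac{1+a}\kappa\Big(\delta\tau_1(z)P(y)-\frac{\delta^2}2P(y)^2\Big)+a\delta\,\tau_r\big(z-\delta P(y)\big)\,\varphi_i(y).$$

Every loss contains $P$, whereas $\varphi_i$ appears only in $\ell_i$.

**Lemma 7.** *Let $\rho_J\le a/280$. For a sufficiently small absolute constant $\delta$, this instance satisfies Assumptions 1–3 with $h=0$, $\Delta=1$ and any $w^0$. There is an absolute constant $\bar c>0$ such that*

$$\operatorname{Gap}(w)\ge\bar c\,\kappa r^2$$

*whenever $w\in\mathcal W$ and the active path of $Aw$ does not end at $[N]$.*

*Proof.* Throughout, $C$ is independent of $\delta$.

**Regularity.** We have $|\tau_s^{(k)}|\le Cs^{1-k}$. Lemma 5 and the product and chain rules give

$$\|\nabla^k(\chi B_i)\|\le C\delta\,(\kappa^{-1}+r^{3-k}),\qquad k=1,2,3 .$$

For small $\delta$, the first three derivatives of $\ell_i$ thus have norm at most $1$. Since $r\le1/\kappa$, we can also ensure $\|\nabla^2(\chi B_i)\|\le a/\kappa$. On the support of $\chi$ we have $a\nabla^2Q=(a/\kappa)I$, so $\ell_i$ is convex.

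**The inner solution.** Put

$$x=Aw,\qquad\bar\varphi(y)=\sum_ix_i\varphi_i(y),\qquad\zeta=z-\delta P(y).$$

Near any point, at most six of the $\varphi_i$ are nonzero. If $\|y-x\|\le1$, then $x_i\le1+|y_i|$, and Lemma 5 gives

$$\|\nabla^k\bar\varphi(y)\|\le Cr^{2-k},\qquad k=0,1,2 .\tag{12}$$

In the region $\|\omega\|<2\kappa$, $|z|<1$, $|\zeta|<r$, the identity $\sum_iw_i=1$ gives

$$\frac Aa\,g(w,\omega)=\frac12\|y\|^2+\frac12\zeta^2-\langle x,y\rangle-\delta\zeta\,\bar\varphi(y).$$

The left side is globally $\frac12$-strongly convex in $\omega$. Its gradient at $(x,\delta P(x))$ has norm at most $C\delta r^2$. The minimizer is therefore within $C\delta r^2$ of this point, and lies in the region above when $\delta$ is small. It satisfies

$$y=x+\delta\zeta\,\nabla\bar\varphi(y),\qquad\zeta=\delta\bar\varphi(y),\qquad-F(w)=\zeta+\delta P(y).\tag{13}$$

By (12), $|\zeta|\le C\delta r^2$ and $\|y-x\|\le C\delta^2r^3$. Also $|F|\le C\delta\le1/2$, so $\Delta=1$ is valid.

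**The hypergradient.** The first two equations in (13), viewed as a system in $(y,\zeta)$, have Jacobian $I+O(\delta)$. They define $(y,\zeta)$ as a smooth function of $x$ on a neighborhood in $\mathbb R^n$. Writing a dot for $\partial/\partial x_i$, we get

$$\dot y=e_i+\delta\dot\zeta\,\nabla\bar\varphi+\delta\zeta\big(\nabla^2\bar\varphi\,\dot y+\nabla\varphi_i\big),\qquad\dot\zeta=\delta\big(\langle\nabla\bar\varphi,\dot y\rangle+\varphi_i\big).$$

Substituting the second equation into the first and using (12) gives $\|\dot y-e_i\|\le C\delta^2r^2$. Hence

$$G_i:=\frac{\partial}{\partial x_i}\big(\zeta+\delta P(y)\big)=\delta\,\big(\partial_iP+\partial_i\bar\varphi+\varphi_i\big)(y)+O(\delta^3r^2).$$

Replacing $y$ by $x$ changes the right side by $O(\delta^3r^3)$. By (11),

$$G_i=\delta\,\partial_iV(x)+O(\delta^3r^2)\quad\text{uniformly in }i .$$

**The gap.** The gap involves only directions tangent to the simplex, so

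$$\operatorname{Gap}(w)=A\Big(\max_iG_i-\sum_iw_iG_i\Big).$$

By Lemma 6(a), the indices with $\partial_iV(x)\ne0$ have total weight at most $70\rho_J/A\le1/2$. With Lemma 6(b), this gives

$$\max_i\partial_iV(x)-\sum_iw_i\,\partial_iV(x)\ge\frac12\max_i\partial_iV(x)\ge\frac{c_*r^2}2 .$$

Thus $\operatorname{Gap}(w)\ge A\delta r^2(c_*/2-C\delta^2)$. Take $\delta$ small and use $A\ge a\kappa/2$. ∎

### B.3 Proof of Theorem 2

Set $r^2=3\epsilon/(\bar c\kappa)$, and let $J$ be the largest integer with $\rho_J\le a/280$. For a small enough constant $c$ in the theorem, $r\le1/\kappa$ and $J\ge1$. Then

$$N=\Theta(r^{-3})=\Theta\big((\kappa/\epsilon)^{3/2}\big).$$

The assumption on $n$ ensures $n\ge\max(12N,96)$.

Choose the disjoint keys $K_1,\dots,K_N$ uniformly at random. It suffices to show that each deterministic algorithm fails with probability at least $1/2$ over this choice. Averaging then gives a hard instance for each randomized algorithm. After the algorithm outputs $w$, let it query $\ell_1$ at $(Aw,0)$ indefinitely.

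**Predicted answers.** Suppose $K_1,\dots,K_\nu$ are known, where $\nu<N$. For a query $(i,\omega)$ with $\omega=(y,z)$, its *predicted path* is the active path of $y$ computed with $s_t$ replaced by $0$ for all $t>\nu$. This path ends at a slot $[e]$ with $e\le\nu$, because reaching $[e]$ with $e\ge1$ requires a right turn at node $e$.

The *predicted answer* is the oracle answer under the same replacement. It depends only on $K_1,\dots,K_\nu$ and on whether $i\in K_{\nu+1}$.

Call the query *lucky* if $\|\omega\|<3\kappa$ and some node $t>\nu$ on its predicted path has $y_l>r_t$ for all $l\in K_t$. A query that is not lucky receives its predicted answer:

- If $\|\omega\|\ge3\kappa$, then $\chi$ vanishes with all its derivatives.
- Otherwise, for each $t>\nu$ on the predicted path, $s_t$ vanishes at $y$ with all its derivatives. The active path then equals the predicted path, and the values and derivatives of $P$ and $\varphi_i$ equal their predictions.

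**An ideal game.** Run phases $\nu=0,\dots,N-1$, giving predicted answers in each. Phase $\nu$ ends at the first query with $i\in K_{\nu+1}$, or after $n_0=\lfloor n/96\rfloor$ queries, whichever comes first. This game agrees with the real interaction until the first lucky query.

By induction, the transcript before phase $\nu$ is a function of $K_1,\dots,K_\nu$. The queries in that phase form an initial segment of a list of $n_0$ queries that is also determined by these keys. The list is obtained by answering as if every index missed $K_{\nu+1}$.

Given $K_1,\dots,K_\nu$, each later key is a uniform six-element subset of at least $n/2$ remaining indices. We use this fact twice.

**Phases are long.** The list for a phase meets $K_{\nu+1}$ with probability at most $12n_0/n\le1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $N/2$ phases end early. In that case the game lasts more than $Nn_0/2$ queries.

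**Lucky queries are rare.** A point with $\|\omega\|<3\kappa$ has at most $9\kappa^2/\rho_j^2$ coordinates exceeding $\rho_j$. Its predicted path has one node on each level. A listed query is therefore lucky with probability at most

$$\sum_{j\ge0}\Big(\frac{18\kappa^2}{\rho_j^2n}\Big)^6\le2\Big(\frac{18\kappa^2}{r^2n}\Big)^6 .$$

There are at most $Nn\le nr^{-3}$ listed queries. The probability that any of them is lucky is at most

$$C\kappa^{12}r^{-15}n^{-5}\le C\kappa^{39/2}\epsilon^{-15/2}n^{-5}.$$

This is at most $1/4$ when $n\ge C\kappa^4\epsilon^{-3/2}$ with a sufficiently large constant.

**Conclusion.** With probability at least $1/2$, the game lasts more than $Nn_0/2$ queries and none of them is lucky. Suppose the algorithm makes at most $Nn_0/2-1$ calls. Its first appended query, at $(Aw,0)$, then belongs to some phase $\nu<N$. That query is not lucky, and $\|Aw\|\le\kappa$, so the active path of $Aw$ ends at a slot $[e]$ with $e\le\nu<N$. Lemma 7 gives

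$$\operatorname{Gap}(w)\ge\bar c\,\kappa r^2=3\epsilon .$$

Since $Nn_0/2-1\ge c\,n(\kappa/\epsilon)^{3/2}$, the theorem follows. ∎
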